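# Optimal cost with polylogarithmic extra capacity in a concurrent open shop with time lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the concurrent open shop when its operations are linked by arbitrary minimum and maximum time lags. These include precedence constraints, release dates and deadlines, and they make even feasibility NP-hard. For $n$ operations, integer times and horizon $T$, we give a randomized algorithm with expected polynomial running time. It either proves the instance infeasible or returns a nonpreemptive schedule that meets every time lag, costs no more than any feasible schedule, and exceeds the machine capacities by a factor of $O(\log T\,\log^2(nT))$. With that many copies of each machine, one can therefore match the optimal weighted flow time or weighted tardiness under arbitrary precedence constraints. The same factor is an approximation guarantee for machine minimization and resource investment with time lags. The algorithm rounds a linear program in completion time variables, which we show can require a capacity factor of $\Omega(\log^2 n/\log\log n)$. Finally, unless P = NP, no constant number of machine copies allows an $n^{1-\epsilon}$-approximation of total flow time.

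## 1 Introduction

In a concurrent open shop, each job consists of components that run on dedicated machines, possibly at the same time, and the job ends when its last component does. Such a shop is often one stage of a larger process: subassemblies feed assemblies, and one round of a distributed computation feeds the next. We consider a model that allows arbitrary time lags between components.

There is a set $M$ of machines and a set $N$ of $n$ *operations*. Operation $j$ has a processing time $p_j\in\mathbb Z_{\ge0}$ and a weight $w_j\in\mathbb Z$ of either sign. If $p_j>0$, it belongs to one machine and occupies a rational fraction $a_j\in(0,1]$ of it, called its *size*. Let $N_i$ be the set of operations of machine $i$; we may assume $|M|\le n$. Operations with $p_j=0$ are *events* and need no machine. A special event $0$ marks time zero.

Time lags are given by a set $A$ of arcs on $N$ with integer lengths $\ell_e$ of either sign. A *schedule* is a vector $C\in\mathbb R^N$ of completion times such that
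$$C_0=0,\qquad C_k-C_j\ge \ell_e\quad\text{for all } e=(j,k)\in A. \tag{1}$$
The arcs always include the constraints $p_j\le C_j\le T$ for a given integer horizon $T\ge2$. Operation $j$ is in process during $(C_j-p_j,C_j]$. The *load* of a machine at time $t$ is the total size of its operations in process at $t$. The *peak load* is the largest load over all machines and times. A schedule is *feasible* if its peak load is at most 1, and its *cost* is $\sum_j w_jC_j$. All numbers are written in binary.

To recover the classical problem $PD\,\|\sum w_jC_j$, take an operation of size 1 for each component, and a weighted event for each job that follows its components. Further arcs express release dates, deadlines, precedence constraints, limits on waiting, and simultaneous use of several machines. The model thus also contains resource-constrained project scheduling with time lags, for which feasibility is NP-hard [4].

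Without time lags the problem is well understood. Mastrolilli, Queyranne, Schulz, Svensson and Uhan [20] gave a combinatorial 2-approximation algorithm based on the parallel inequalities of Wolsey [28] and Queyranne [23]. They also showed that this relaxation has integrality gap 2. The factor 2 was later proved optimal, first under the Unique Games Conjecture [2] and then under P ≠ NP [25]. Kulkarni and Li [16] approximated weighted flow time in the preemptive concurrent open shop. Separately, they treated precedence constraints on identical machines with extra speed.

Much less is known when dedicated machines and precedence constraints occur together. Random delays give polylogarithmic makespan guarantees for chains [19, 27] and forests [17]. For general precedence constraints among coflows, Shafiee and Ghaderi [26] obtained a guarantee that grows linearly in the number of coflows per job. Davies et al. [7] conjectured that makespan is hard to approximate within a polynomial factor even for unit operations; see [13] for recent hardness results. The algorithms for these problems stretch time, so they do not preserve deadlines or flow times.

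For general time lags, relaxations are used to compute lower bounds [22], but we know of no earlier polylogarithmic guarantee. The closest results concern two special cases. One is machine minimization with release dates and deadlines only [6]. The other is graph bandwidth, for which Feige [11] gave the first polylogarithmic approximation.

In Section 2, we introduce a relaxation in which inequalities of the parallel type are measured from an arbitrary operation instead of from time zero. We also show that it can require a capacity factor of $\Omega(\log^2n/\log\log n)$. In Section 3, we prove the main result. In expected polynomial time, one can either prove infeasibility or find a schedule of at most optimal cost with peak load $O(\log T\log^2(nT))$. Section 4 derives the consequences for flow time, tardiness, makespan, resource investment and directed bandwidth. Section 5 shows that constant extra capacity is not enough, unless P = NP.

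Several ingredients come from earlier work. Our inequalities are related to spreading constraints [9], and the plan of turning a local density condition into a random Lipschitz map to the line is Feige's [11]. We build the map from random partitions as Rao does [24]. The partitions are those of Abraham, Bartal and Neiman [1] (see also [3]), and we sum growth rates over scales as in [10]. The new parts are the relaxation for general time lags and a scale-by-scale analysis of the load, which replaces volume-respecting embeddings.

## 2 A linear programming relaxation

We first record the standard fact that fractional completion times do not help.

**Lemma 2.1.** *Given a schedule, one can find in polynomial time an integral schedule with no larger cost and no larger peak load.*

*Proof.* For $\theta\in[0,1)$, let $C^\theta_j=\lfloor C_j+\theta\rfloor$. Since the lags are integers, $C^\theta$ satisfies (1). For an integer $t$, operation $j$ is in process during the slot $(t-1,t]$ in $C^\theta$ exactly when it is in process at time $t-\theta$ in $C$. So the peak load does not increase. The average of $C^\theta$ over $\theta$ is $C$, and there are at most $n+1$ distinct vectors $C^\theta$. Take the cheapest. ∎

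### 2.1 Path inequalities

For sizes $a_j=1$, the relaxation CT2 of [20] consists of the parallel inequalities
$$\sum_{j\in S}p_jC_j\ \ge\ \frac12\sum_{j\in S}p_j^2+\frac12\Big(\sum_{j\in S}p_j\Big)^2\qquad\text{for all } i\in M,\ S\subseteq N_i .$$
Adding (1) to them gives a weak relaxation, as the following standard example shows.

**Example 2.2.** Take $k$ machines, each with $k$ operations of unit size and unit processing time. Every operation of machine $i$ precedes every operation of machine $i+1$, and $T=2k$. The vector with $C_j=i+(k-1)/2$ for $j\in N_i$ satisfies (1) and the parallel inequalities. However, in any integral schedule some machine does all its work within two slots. The peak load is therefore at least $k/2=\Omega(\sqrt n)$.

The parallel inequalities prevent work from piling up near time zero. We need to prevent it from piling up relative to any operation.

The *slack* of an arc $e=(j,k)$ is $\delta_e(C)=C_k-C_j-\ell_e$. A *path* is a simple path that may use arcs in either direction. For a path $P$ from $r$ to $j$, let $\delta_P(C)$ be the sum of the slacks of its arcs. Let $\ell_P$ be the total length of its forward arcs minus the total length of its backward arcs. Then $C_j-C_r-\ell_P$ is a signed sum of the slacks on $P$, so every schedule satisfies
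$$|C_j-C_r-\ell_P|\le \delta_P(C). \tag{2}$$

Choose a machine $i$, a set $S\subseteq N_i$, a root $r\in N$, a path $P_j$ from $r$ to each $j\in S$, and an interval $W\subseteq[-5T,5T]$ with integer endpoints. Writing $|\cdot|$ for the length of an interval, define
$$q_j=a_j\,\big|(\ell_{P_j}-p_j,\ \ell_{P_j}]\cap W\big|,\qquad q(S)=\sum_{j\in S}q_j .$$
Thus $q_j$ is the work that $j$ would do in the window $C_r+W$ if $P_j$ had no slack. Whenever $q(S)\ge|W|$, we impose the *path inequality*
$$\sum_{j\in S}q_j\,\delta_{P_j}(C)\ \ge\ \frac14\big(q(S)-|W|\big)^2. \tag{3}$$
The numbers $q_j$ do not depend on $C$, so (3) is linear in $C$. Our relaxation is
$$\text{PATH}:\qquad \text{minimize } \sum_{j\in N}w_jC_j\quad\text{subject to (1) and all inequalities (3).}$$

**Lemma 2.3.** *Every feasible schedule satisfies the path inequalities.*

*Proof.* Let $y\ge0$. By (2), an operation $j\in S$ with $\delta_{P_j}(C)\le y$ does at least $q_j$ work in the window $C_r+W+[-y,y]$. Since the load is at most 1,
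$$\sum_{j\in S:\ \delta_{P_j}(C)\le y}q_j\ \le\ |W|+2y\qquad\text{for all } y\ge0. \tag{4}$$
It follows that
$$\sum_{j\in S}q_j\delta_{P_j}(C)=\int_0^\infty\sum_{j\in S:\ \delta_{P_j}(C)>y}q_j\,dy\ \ge\int_0^\infty\max\{0,\ q(S)-|W|-2y\}\,dy .$$
The last integral is the right-hand side of (3). ∎

### 2.2 Sparse schedules

We do not solve PATH exactly, because the rounding needs only one property of its solutions. Given a schedule $C$, let $d(j,k)$ be the minimum of $\delta_P(C)$ over all paths $P$ from $j$ to $k$. This is a pseudometric on $N$. The horizon arcs give $d(0,j)\le T/2$, so its diameter is at most $T$. Let $B(r,\rho)=\{j\in N: d(r,j)\le\rho\}$.

We call $C$ *sparse* if
$$\sum_{j\in N_i\cap B(r,\rho)}a_j\,\big|(C_j-p_j,C_j]\cap I\big|\ \le\ 12\rho \tag{5}$$
for every machine $i$, every $r\in N$, every $\rho\in\{1,2,4,\dots\}$ and every interval $I$ of length $\rho$.

**Lemma 2.4.** *Given a schedule $C$, one can in polynomial time either confirm that it is sparse or find a path inequality that it violates. In particular, every feasible solution of PATH is sparse.*

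*Proof.* It suffices to test $\rho$ up to the first power of two that is at least $T$, since at that value the left side of (5) can already count all the work of machine $i$. For fixed $i$, $r$ and $\rho$, the left side is piecewise linear in the position of $I$. It attains its maximum when an endpoint of $I$ is an endpoint of a processing interval. So polynomially many tests suffice.

Suppose that one of them fails. Let $S=N_i\cap B(r,\rho)$, and let $P_j$ be a path of slack $d(r,j)$. Let $W$ be the smallest interval with integer endpoints that contains $I-C_r+[-\rho,\rho]$. Then $W\subseteq[-5T,5T]$ and $|W|\le3\rho+1\le4\rho$.

By (2), translation by $\ell_{P_j}-C_j$ maps $I$ into $W$. Hence $q_j$ is at least the term of $j$ in (5), and $q(S)>12\rho$. Therefore
$$\sum_{j\in S}q_j\delta_{P_j}(C)\le\rho\,q(S)<\tfrac14\big(q(S)-4\rho\big)^2\le\tfrac14\big(q(S)-|W|\big)^2. \qquad ∎$$

**Lemma 2.5.** *In polynomial time, one can either prove that there is no feasible schedule, or find a sparse schedule whose cost is at most that of every feasible schedule.*

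*Proof.* For an integer $z$, let $Q_z$ be the polytope of feasible solutions of PATH with cost at most $z$. Each of its inequalities has polynomial encoding length. We test $Q_z$ for emptiness by the ellipsoid method [12, Chapter 6]. A query point is checked against (1) and the cost bound, and then passed to Lemma 2.4. We stop as soon as we meet a sparse schedule of cost at most $z$.

If we never stop, every answer was that of a correct separation oracle. The method then either returns a point of $Q_z$, which is sparse, or correctly reports that $Q_z$ is empty.

Start with $z=T\sum_j|w_j|$. If $Q_z$ is empty, the instance is infeasible by Lemma 2.3. Otherwise, bisection yields an integer $z$ for which we hold a sparse schedule of cost at most $z$ and know that $Q_{z-1}$ is empty. By Lemmas 2.1 and 2.3, every feasible schedule costs at least $z$. ∎

### 2.3 The gap of the relaxation

Section 3 shows that if PATH is feasible, then some schedule has peak load $O(\log T\log^2(nT))$. The next theorem shows that the factor $\log^2(nT)$ is nearly best possible. On its instances, the upper bound is $O(\log^2n\log\log n)$. Its two ingredients are the expander example for bandwidth (see [11]) and the use of one machine for every possible collision, as in [20, Theorem 2.4].

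**Theorem 2.6.** *There are arbitrarily large instances with $T=O(\log^2n)$ for which PATH is feasible, but every schedule has peak load $\Omega(\log^2n/\log\log n)$.*

*Proof.* Logarithms here have base 2. For some constant $\beta\in(0,1]$, there are arbitrarily large 3-regular graphs $G=(V,E)$ in which every set $X$ of at most half the nodes has at least $\beta|X|$ neighbors outside $X$ [14]. Let
$$\nu=|V|,\qquad k=\lceil\log\nu/\log\log\nu\rceil,\qquad H=k\lceil\log\nu\rceil,\qquad T=2H+1 .$$

The machines are the vectors $i\in\{0,\dots,H\}^k$, and $\mathbf 0$ is the zero vector. For each $x\in\{1,\dots,k\}$ and $v\in V$, machine $i$ has an operation $(x,v,i)$ with processing time 1 and size $a=\log\nu/(2\nu)$. Thus $n=\nu^{\Theta(1)}$. Besides the horizon arcs, the lags are
$$C_{x,v,i}=C_{x,v,\mathbf 0}+i_x,\qquad 1\le C_{x,v,\mathbf 0}\le H+1,\qquad |C_{x,v,\mathbf 0}-C_{x,v',\mathbf 0}|\le1\ \text{ for } vv'\in E .$$

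We first show that $C_{x,v,i}=1+H/2+i_x$ is feasible for PATH. It suffices to verify (4). The arcs of the equations have slack 0, the arcs that come from $E$ have slack 1, and all arcs at the event $0$ have slack at least $H/2$. Also, $\delta_{P_j}(C)\ge d(r,j)$ and $q_j\le a\min\{1,|W|\}$. There are three cases.

1. If $y<1$, then $B(r,y)$ contains at most one operation of the machine. It contributes at most $|W|$.
2. If $1\le y<H/2$, then $B(r,y)$ contains at most $\min\{\nu,3\cdot2^y\}$ operations of the machine. They contribute at most $2y$, because $2^y/y\le\nu/\log\nu$ for $1\le y\le\log\nu$.
3. If $y\ge H/2$, then all operations of the machine together contribute at most $ak\nu\le H/2\le y$.

Now take any schedule, which we may assume is integral. For each $x$, let $t_x$ be an integer median of the values $C_{x,v,\mathbf 0}$. The nodes with value below $t_x$ form a set of at most $\nu/2$ nodes whose outside neighbors all have value $t_x$. The same holds for the nodes above $t_x$. Hence at least $\beta\nu/3$ nodes have value $t_x$. The machine with $i_x=H+1-t_x$ for all $x$ then has load at least $ka\beta\nu/3=\beta k\log\nu/6$ at time $H+1$. ∎

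## 3 A rounding algorithm

Fix a sparse schedule $C$ and its pseudometric $d$. Call a function $g:N\to\mathbb R$ *Lipschitz* if $|g(j)-g(k)|\le d(j,k)$ for all $j$ and $k$. The distance between the ends of an arc is at most its slack. So moving every operation $j$ by $g(j)-g(0)$ preserves all time lags, and so does the opposite move. One of the two moves does not increase the cost. It remains to find a Lipschitz function that spreads out the work of every machine.

### 3.1 Random delays at one scale

For $\rho>0$, define
$$\gamma_\rho(j)=\ln\frac{16\,|B(j,8\rho)|}{|B(j,\rho/2)|},$$
where $|\cdot|$ now counts operations. The following lemma combines constructions from [1] and [24]. We include a proof because we need the exact independence in (b).

**Lemma 3.1.** *There is a random function $f:N\to[0,\rho]$ with the following properties.*

*(a) It is always Lipschitz.*

*(b) For each $j$, the value $f(j)$ is independent of the vector $(f(k):d(j,k)>6\rho)$.*

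*(c) For each $j$, there is a set $G_j$ of outcomes with $\Pr[G_j]\ge3/4$ such that $\Pr[G_j\text{ and }f(j)\in I]\le16\gamma_\rho(j)|I|/\rho$ for every interval $I$.*

*Proof.* Write $\gamma=\gamma_\rho$. Scan $N$ in order of nondecreasing $\gamma$, and make an operation a *center* if its distance to every earlier center exceeds $\rho$. Every $j$ then has a center $v_j$ with $d(j,v_j)\le\rho$ and $\gamma(v_j)\le\gamma(j)$.

Each center $v$ draws an exponential variable $X_v$ with mean $\rho/\gamma(v)$ and a uniform variable $U_v\in[0,1]$, all independently. Assign $j$ to the first center $v$ with
$$d(j,v)\le\rho+\min\{X_v,\rho\}.$$
Let $h(j)$ be the minimum of $\rho$ and the distances from $j$ to the operations assigned to other centers. If $j$ is assigned to $v$, set $f(j)=U_vh(j)$.

(a) If $j$ and $k$ have the same center, then $|h(j)-h(k)|\le d(j,k)$. Otherwise, both $f(j)$ and $f(k)$ lie in $[0,d(j,k)]$.

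(b) The assignment of an operation depends only on the centers within distance $2\rho$ of it. So $f(j)$ depends only on the variables of the centers in $B(j,3\rho)$. This ball is disjoint from $B(k,3\rho)$ when $d(j,k)>6\rho$.

(c) Let $t=\rho/(16\gamma(j))\le\rho$, and let $V$ be the set of centers in $B(j,3\rho)$. Only these centers can receive operations of $B(j,t)$. The balls $B(v,\rho/2)$ for $v\in V$ are disjoint subsets of $B(j,4\rho)$, and $B(j,4\rho)\subseteq B(v,8\rho)$ for each $v\in V$. Therefore
$$\Pr[X_v>\rho\text{ for some }v\in V]\le\sum_{v\in V}e^{-\gamma(v)}\le\frac1{16}.$$

Let $u$ be the first center in $V$ with $\rho+X_u\ge d(j,u)-t$. It exists and comes no later than $v_j$, so $\gamma(u)\le\gamma(j)$. Conditioning on the identity of $u$ and using memorylessness, we get
$$\Pr[\rho+X_u<d(j,u)+t]\le\frac{2t\gamma(j)}{\rho}=\frac18 .$$
Outside these two cases, all of $B(j,t)$ is assigned to $u$, and so $h(j)\ge t$.

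Let $G_j$ be the set of outcomes with $h(j)\ge t$. It has probability at least $3/4$ and depends only on the variables $X_v$. Given any values of these variables in $G_j$, the value $f(j)$ is uniform on $[0,h(j)]$, so its density is at most $1/t$. ∎

### 3.2 The algorithm

The algorithm averages one such function from each scale.

**Algorithm 3.2.** Rounding a sparse schedule

*Input:* a sparse schedule $C$.
*Output:* an integral schedule.

1. Compute $d$, and set $L\leftarrow\lceil\log_2T\rceil$.
2. For $s=1,\dots,L$, independently sample $f_s$ from Lemma 3.1 with $\rho=2^s$.
3. Set $g\leftarrow(f_1+\dots+f_L)/L$.
4. For $\sigma\in\{-1,1\}$, set $C^\sigma_j\leftarrow C_j+\sigma\,(g(j)-g(0))$ for all $j\in N$.
5. Apply Lemma 2.1 to the cheaper of the two schedules $C^\sigma$.

For the analysis, let $g_s=(f_1+\dots+f_s)/L$ be the contribution of the $s$ finest scales, with $g_0=0$. Note that $0\le g_s\le2^s$. Define
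$$D_0(j)=1,\qquad D_s(j)=\frac{D_{s-1}(j)}4+\frac{16L\,\gamma_{2^s}(j)}{2^s},\qquad \Gamma=2+32L\,(3L+4\ln n).$$

**Lemma 3.3.** *For every $j\in N$, every $s\in\{0,\dots,L\}$ and every interval $I$ with $|I|\ge1$, we have $\Pr[g_s(j)\in I]\le D_s(j)\,|I|$. Moreover, $\sum_{s=0}^L2^sD_s(j)\le\Gamma$.*

*Proof.* The first claim is trivial for $s=0$. For $s\ge1$, take the set $G_j$ of scale $s$. Conditioning on $g_{s-1}$ and applying Lemma 3.1(c) to an interval of length $L|I|$ gives
$$\Pr[G_j\text{ and }g_s(j)\in I]\le16L\gamma_{2^s}(j)|I|/2^s .$$
Conditioning instead on the variables of scale $s$ and using induction gives
$$\Pr[\text{not }G_j\text{ and }g_s(j)\in I]\le D_{s-1}(j)|I|/4 .$$
The first claim follows by adding these bounds.

Multiplying the recursion by $2^s$ and summing, we obtain
$$\sum_{s=0}^L2^sD_s(j)\le2+32L\sum_{s=1}^L\gamma_{2^s}(j).$$
The numbers $b_s=\ln|B(j,2^s)|$ are nondecreasing and lie in $[0,\ln n]$, and $\gamma_{2^s}(j)=\ln16+b_{s+3}-b_{s-1}$. So the last sum is at most $3L+4\ln n$. ∎

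The next lemma is the heart of the proof. We reveal the scales from coarse to fine. At each scale, the operations whose delays are dependent contribute little to the expected load, since the finer scales will still spread them out. The split into near and far terms is the one familiar from Janson's inequality [15].

**Lemma 3.4.** *Fix a machine $i$, a time $\tau$ and a sign $\sigma$. Let $Y$ be the load of machine $i$ at time $\tau$ under the completion times $C_j+\sigma g(j)$. Then*
$$\mathbb E\exp\Big(\frac{Y}{384\,e\,\Gamma}\Big)\le e .$$

*Proof.* An operation $j\in N_i$ is in process at $\tau$ exactly when $\sigma g(j)$ lies in $I_j=[\tau-C_j,\ \tau-C_j+p_j)$. For $s=0,\dots,L$, let
$$y_s(j)=a_j\Pr[\,\sigma g(j)\in I_j\mid f_{s+1},\dots,f_L\,].$$
Then $Y=\sum_{j\in N_i}y_0(j)$, and the numbers $y_L(j)$ are constants.

*A local bound.* We claim that for every outcome, every $r\in N$ and every $D\ge0$,
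$$\sum_{j\in N_i\cap B(r,\,12\cdot2^s):\ D_s(j)\le D}y_s(j)\ \le\ 384\cdot2^sD. \tag{6}$$
Fix $f_{s+1},\dots,f_L$. The function $g-g_s$ is then fixed and Lipschitz, and $0\le g_s\le2^s$. Hence there is a fixed interval $H$ of length $25\cdot2^s$ that contains $\sigma g(j)$ for all $j\in B(r,12\cdot2^s)$, whatever $f_1,\dots,f_s$ are. Let $H'$ be the interval of length $32\cdot2^s$ with the same midpoint.

Consider an operation $j$ in the sum. If $I_j$ misses $H$, then $y_s(j)=0$. Otherwise $|I_j\cap H'|\ge1$, since $p_j\ge1$. As $g_s$ is independent of the fixed functions, Lemma 3.3 gives
$$y_s(j)\le a_jD\,|I_j\cap H'|=a_jD\,\big|(C_j-p_j,C_j]\cap(\tau-H')\big| .$$
Summing and applying (5) with $\rho=32\cdot2^s$ proves (6).

*One scale.* Define
$$\epsilon_s(j)=\frac{2^sD_s(j)}{\Gamma},\qquad \lambda_s(j)=\frac1{384\,e\,\Gamma}\exp\Big(\sum_{s'<s}\epsilon_{s'}(j)\Big),\qquad Z_s=\sum_{j\in N_i}\lambda_s(j)\,y_s(j).$$
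By Lemma 3.3, $\lambda_s(j)\le1/(384\Gamma)$. We claim that
$$\mathbb E\,e^{Z_s}\le\mathbb E\,e^{Z_{s+1}}\qquad\text{for }s=0,\dots,L-1. \tag{7}$$
Fix $f_{s+2},\dots,f_L$, and take expectations over $f_{s+1}$ only. Then $z_j=\lambda_s(j)y_s(j)$ is a nonnegative function of $f_{s+1}(j)$ alone, and $\mathbb Ez_j=\lambda_s(j)y_{s+1}(j)$.

Order $N_i$ by nondecreasing $D_s(j)$, and let $R_j$ be the sum of $z_k$ over the operations $k$ before $j$. Write $R_j=R_j^{\rm near}+R_j^{\rm far}$, where the near part consists of the terms with $d(j,k)\le12\cdot2^s$. By (6) with $r=j$ and $D=D_s(j)$, we always have
$$z_j+R_j^{\rm near}\le\epsilon_s(j).$$
By Lemma 3.1(b) with $\rho=2^{s+1}$, the variables $z_j$ and $R_j^{\rm far}$ are independent. Using $e^z-1\le ze^z$, we obtain
$$\begin{aligned}
\mathbb E\,e^{R_j+z_j}-\mathbb E\,e^{R_j}
&\le\mathbb E\big[z_j\,e^{z_j+R_j^{\rm near}}\,e^{R_j^{\rm far}}\big]\\
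&\le e^{\epsilon_s(j)}\,\mathbb E[z_j]\ \mathbb E\,e^{R_j^{\rm far}}\\
&\le\lambda_{s+1}(j)\,y_{s+1}(j)\ \mathbb E\,e^{R_j}.
\end{aligned}$$
Applying this to the operations in order gives
$$\mathbb E\,e^{Z_s}\le\prod_{j\in N_i}\big(1+\lambda_{s+1}(j)y_{s+1}(j)\big)\le e^{Z_{s+1}} .$$
Averaging over the fixed functions proves (7).

*All scales.* Since $B(0,12\cdot2^L)=N$, we can apply (6) with $s=L$ and $D=\Gamma/2^L$ to all of $N_i$. This gives $Z_L\le1$. Finally, $Z_0=Y/(384e\Gamma)$, and the lemma follows from (7). ∎

**Theorem 3.5.** *Algorithm 3.2 always returns an integral schedule that costs no more than $C$. With probability at least $1/2$, its peak load is at most*
$$768\,e\,\Gamma\,\big(1+\ln(20nT)\big)=O\big(\log T\,\log^2(nT)\big).$$

*Proof.* The function $g$ is Lipschitz, so both vectors $C^\sigma$ satisfy (1). Their average is $C$, so the cheaper one costs no more than $C$.

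A common shift does not change the peak load, so we may consider the vectors $C+\sigma g$. All their processing intervals lie in $(-2T,3T)$. There are at most $10nT$ choices of a machine, a sign and an integer time in this range. By Lemma 3.4 and Markov's inequality, each of these loads exceeds $384e\Gamma(1+\ln(20nT))$ with probability at most $1/(20nT)$. With probability at least $1/2$, none does.

An operation in process at time $t$ is also in process at $\lfloor t\rfloor$ or $\lceil t\rceil$. So the peak load is at most twice the largest load at an integer time. Step 5 increases neither the cost nor the peak load. ∎

We can now prove the main result.

**Theorem 3.6.** *There is a randomized algorithm with expected polynomial running time that either correctly reports that there is no feasible schedule, or returns an integral schedule that satisfies all time lags, costs no more than any feasible schedule, and has peak load at most*
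$$K=O\big(\log T\,\log^2(nT)\big).$$

*Proof.* Apply Lemma 2.5. Then repeat Algorithm 3.2 until the peak load is at most $K$, where $K$ is three times the bound of Theorem 3.5, rounded up.

It remains to discuss precision. The variables $X_v$ enter only through comparisons with polynomially many rational numbers. So the assignments to centers, at all scales together, can be sampled in polynomial time within total variation distance $1/4$. Truncating each $U_v$ to $L$ binary digits keeps $g$ Lipschitz and changes each $g(j)$ by less than 1. An operation in process at time $t$ after this change was in process at $t-1$, $t$ or $t+1$ before it, so the peak load at most triples. Each repetition therefore succeeds with probability at least $1/4$. ∎

## 4 Consequences

All algorithms in this section are randomized and run in expected polynomial time. Their guarantees hold on every run.

### 4.1 Flow time and tardiness

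Consider a concurrent open shop with integer data and $n$ components of positive length, with at least one in each job. Jobs have nonnegative weights, release dates, due dates and possibly hard deadlines. If one job precedes another, no component of the second may start before the first is complete. Let $T\ge2$ be an upper bound on the total processing time plus the largest release or due date.

**Corollary 4.1.** *Suppose that such a shop has a feasible nonpreemptive schedule. Then one can find a nonpreemptive schedule on $O(\log T\log^2(nT))$ copies of each machine that meets all release dates, deadlines and precedence constraints, and whose total weighted tardiness is at most the nonpreemptive optimum on the original machines. The same holds for total weighted flow time and total weighted completion time.*

*Proof.* Make each component an operation of size 1 and weight 0. Give each job a start event before its components and an end event after them. Release dates, deadlines and precedence constraints are arcs among these events and the event $0$. Give each job one more event, which follows both its end and its due date and carries its weight.

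Some optimal schedule ends by time $T$, since operations can be shifted left. So the minimum cost is the minimum weighted tardiness plus a constant. In any schedule, the weighted tardiness is at most the cost minus that constant.

Apply Theorem 3.6. At most $K$ components of a machine overlap at any time, so they can be assigned greedily to $K$ copies of it. Flow time is the case in which due dates equal release dates, and completion time is the case in which they are zero. ∎

If preemption is allowed, one machine of speed $K$ can do the work of the $K$ copies slot by slot. For unit components, we can instead stretch time and use no extra resources.

**Corollary 4.2.** *In a concurrent open shop with $n$ unit components and arbitrary precedence constraints, but no release dates or deadlines, the total weighted completion time and the makespan can each be approximated within $O(\log^3n)$.*

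*Proof.* Here $T=O(n)$. For the makespan, put weight only on one event that follows all jobs. Replace each slot of the resulting schedule by $K$ slots, in which each machine processes its at most $K$ components one at a time. Every completion time grows by a factor of at most $K$. ∎

With one component per job, this is the unit-length problem of Davies et al., so Conjecture 2 of [7] is false unless NP = ZPP.

### 4.2 Resource investment and machine minimization

In the resource investment problem of Möhring [21], the capacities are decisions. Each activity has a duration and integer requirements for several resources. We must meet all time lags and the horizon, and we pay $c_i\in\mathbb Z_{\ge0}$ per unit of peak usage of resource $i$. The case of one resource with unit requirements asks for the fewest identical machines on which all time lags can be met nonpreemptively.

We represent an activity by one operation for each resource it uses, tied together by lags. An activity that uses no resource or takes no time becomes an event. Let $n$ be the resulting number of operations, and let $b_j\ge1$ be the requirement of operation $j$.

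**Corollary 4.3.** *If the time lags can be satisfied, then resource investment, and hence machine minimization, can be approximated within $O(\log T\log^2(nT))$.*

*Proof.* Discard unused resources. Add a variable $u_i$ for the capacity of resource $i$, with $\max_{j\in N_i}b_j\le u_i\le\sum_{j\in N_i}b_j$. Define $q_j$ with $b_j$ in place of $a_j$. The right side of (4) becomes $u_i(|W|+2y)$. Stopping the integral in the proof of Lemma 2.3 at $y=2\rho$ gives the valid inequality
$$\sum_{j\in S}q_j\delta_{P_j}(C)\ \ge\ 2\rho\,\big(q(S)-u_i(|W|+2\rho)\big), \tag{8}$$
which is linear in $(C,u)$. We impose it for all powers of two $\rho<2T$.

Suppose that $C$ is not sparse for the sizes $a_j=b_j/u_i$. The construction in Lemma 2.4 gives $q(S)>12\rho u_i$ and $|W|\le4\rho$. The right side of (8) then exceeds $\rho\,q(S)$, while the left side does not.

So the proof of Lemma 2.5 applies with the objective $\sum_ic_iu_i$, whose optimum is an integer. It yields capacities $u$ of at most optimal cost and a schedule that is sparse for them. Rounding as in Theorem 3.6 gives a schedule that uses at most $Ku_i$ units of each resource $i$. ∎

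### 4.3 Bandwidth

The *directed bandwidth* of an acyclic digraph is the least $b$ for which some topological order places the ends of every arc at most $b$ positions apart.

**Corollary 4.4.** *The directed bandwidth of an acyclic digraph on $n$ nodes, and the bandwidth of a graph on $n$ nodes, can be approximated within $O(\log^3n)$.*

*Proof.* Take one machine, an operation of unit size and unit length for each node, and $T=n$. For $b=1,\dots,n$, impose $1\le C_k-C_j\le b$ for each arc $(j,k)$, or $|C_k-C_j|\le b$ for each edge. The least $b$ for which Theorem 3.6 returns a schedule is at most the optimum. Sort the nodes by completion time in that schedule. Adjacent nodes are then at most $K(b+1)$ positions apart. ∎

For undirected bandwidth, the best earlier guarantees known to us exceed $\log^3n$ by a power of $\log\log n$ [8, 18].

## 5 Hardness of approximation

We show that the number of copies in Corollary 4.1 cannot be a constant, even if a polynomial loss in the objective is allowed. We use the following result.

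**Theorem 5.1** (Zuckerman [29]). *For every $\epsilon>0$, it is NP-hard to approximate the chromatic number of a graph on $\nu$ nodes within $\nu^{1-\epsilon}$.*

As in [20], our reduction turns nodes into jobs and hyperedges into machines. Taking cliques as the hyperedges and applying Ramsey's theorem follows Chekuri and Khanna [5]. For related hardness results on the makespan, see [13].

**Theorem 5.2.** *Fix an integer $\kappa\ge1$ and $\epsilon>0$. Consider concurrent open shops with $n$ unit components, release dates and precedence constraints. Unless P = NP, no deterministic polynomial-time algorithm always finds a schedule on $\kappa$ copies of each machine whose total flow time is within a factor $n^{1-\epsilon}$ of the optimum on the original machines.*

*Proof.* Let $G$ be a graph on $\nu$ nodes, and set $q=4\kappa+1$ and $c=\lfloor\nu^{1/(4q)}\rfloor$. There is a machine $(Q,h)$ for each clique $Q$ with 1 or $q$ nodes and each $h\in\{1,\dots,c\}$. A *block* consists of a chain of jobs $(v,1)\prec\dots\prec(v,c)$ for each node $v$. Job $(v,h)$ has a unit component on every machine $(Q,h)$ with $v\in Q$.

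The instance has blocks $b=0,\dots,R-1$. Block $b$ is released at time $2cb$, and all its jobs precede all jobs of block $b+1$. A block has polynomially many components, so we can choose $R$ polynomial in $\nu$ with $(R-1)/2>n^{1-\epsilon}$.

Suppose that $G$ has a proper coloring $\chi$ with colors $1,\dots,c$. Process all components of job $(v,h)$ of block $b$ in slot $2cb+\chi(v)+h-1$. This schedule is feasible, and its average flow time is at most $2c$.

An algorithm as in the statement then returns a schedule with average flow time below $c(R-1)$, which we may assume is integral. If every block spanned more than $4c$ slots, block $b$ would start no earlier than $4cb$, and the average flow time would be at least $c(R-1)$. So some block spans at most $4c$ slots.

In that block, every node $v$ has a job $(v,h)$ whose components lie within four consecutive slots. Label $v$ by $h$ and the first slot used by this job. There are at most $4c^2$ labels. No label class contains a $q$-clique $Q$, because the $\kappa$ copies of machine $(Q,h)$ can process only $4\kappa<q$ components in four slots.

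By the constructive proof of Ramsey's theorem, a graph on $\mu$ nodes with no $q$-clique has an independent set of $\Omega(\mu^{1/q})$ nodes that can be found in polynomial time. Removing such sets repeatedly colors each class with $O(\nu^{1-1/q})$ colors. So $G$ is colored with $O(c^2\nu^{1-1/q})=O(\nu^{1-1/(2q)})$ colors.

If this procedure fails, the chromatic number exceeds $c$, and we use $\nu$ colors. In both cases the chromatic number is approximated within $O(\nu^{1-1/(4q)})$. By Theorem 5.1, P = NP. ∎

## 6 Conclusion

Measuring inequalities of the parallel type from every operation gives a relaxation in completion time variables that remains strong under arbitrary time lags. It can be rounded without violating a lag or increasing the cost, at the price of a factor $O(\log T\log^2(nT))$ in capacity. Theorem 2.6 shows that the factor $\log^2(nT)$ is nearly tight for this relaxation. We do not know whether the remaining factor $\log T$ is needed, or whether a stronger relaxation gives a bound that is polylogarithmic in $n$ alone. Our algorithm is randomized and uses the ellipsoid method, and it would be interesting to find a combinatorial one, as [20] does for the problem without time lags.
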